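# A sublinear bound on the number of smoothing Newton systems for linear order complementarity problems with M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear order complementarity problem asks for a zero of the componentwise minimum of several affine maps. We consider the case in which every selection of rows gives a nonsingular M-matrix. This case contains the discounted Markov decision problem. Let $N$ be the total number of rows. We show that the problem can be solved with $\tilde O(N^{5/6})$ linear systems whose matrices, up to transposition, have the form used by smoothing Newton methods. The accuracy and the horizon enter the bound only through a logarithm. For diagonally dominant data we obtain a randomized algorithm whose cost, in exact real arithmetic, is $\tilde O(N^{5/6})$ times the number of nonzero entries. For sparse Markov decision problems with $n$ states this is $\tilde O(n^{11/6})$ operations. We also show that a deterministic method which accesses the data only through matrix-vector products and Newton matrices needs $\Omega(N^{1/6})$ such accesses, and has no dimension-free rate better than that of value iteration.

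*Key words and phrases.* Order complementarity problem, smoothing Newton method, M-matrix, Markov decision problem, complexity.

## 1. Introduction

Given mappings $q^1,\dots,q^m:\Re^n\to\Re^n$, the order complementarity problem is to solve the nonsmooth equation

$$\min(q^1(x),\dots,q^m(x))=0, \tag{1.1}$$

where the minimum is taken componentwise. We study affine mappings whose Jacobians have nonpositive off-diagonal entries.

We stack all components into one vector $Ax-b\in\Re^N$. Its rows fall into nonempty groups $\mathcal A_1,\dots,\mathcal A_n$, and $i(a)$ denotes the group of row $a$. In (1.1) we have $N=mn$, but groups of different sizes are allowed. After a positive scaling of the rows, the problem is

$$F_i(x):=\min_{a\in\mathcal A_i}(Ax-b)_a=0,\quad i=1,\dots,n,\qquad A=E-P,\quad P\ge0. \tag{1.2}$$

Here $E_{ak}=1$ if $i(a)=k$, and $E_{ak}=0$ otherwise. We write $\mathbf 1$ for a vector of ones and make the following assumption throughout.

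**Assumption 1.** There is an $h\in\Re^n$ with $0<h\le H\mathbf 1$ and $Ah\ge\mathbf 1$.

This holds for some $H$ exactly when every matrix formed from one row of each group is a nonsingular M-matrix. We call $H$ the horizon. The map $x\mapsto x-F(x)$ preserves order and is a contraction in the norm $\max_i|x_i|/h_i$. Hence (1.2) has a unique solution $x^*$, and $Ax\ge b$ implies $x\ge x^*$.

A Markov decision problem with $n$ states, $N$ state-action pairs and discount factor $\alpha<1$ has this form, with $P\mathbf 1=\alpha\mathbf 1$ and $H=1/(1-\alpha)$. Monotone difference schemes for Hamilton–Jacobi–Bellman equations give further examples, in which $H$ grows as the mesh is refined.

Chen, Qi and Sun [4] proved global and superlinear convergence of the smoothing Newton method, and suggested applying it to (1.1). See [23] for a development of this approach. For the usual smoothings of the minimum, the Newton matrix of (1.2) is

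$$V(y)=E^TYA,\qquad Y=\operatorname{diag}(y), \tag{1.3}$$

with weights $y\ge0$ that have a positive sum in each group. It is a nonsingular M-matrix, because $V(y)h>0$. By a *Newton system* we mean a linear system with matrix $V(y)$ or $V(y)^T$. In a decision problem, such a system gives the value or the occupation measure of a randomized policy. For diagonally dominant data it can be solved approximately in nearly linear time [1], [5]. It is therefore natural to ask how many Newton systems are needed to solve (1.2).

Without smoothing, Newton's method for (1.2) is policy iteration [22]. Its polynomial bounds grow at least linearly with $H$ [26], and it can take exponentially many steps when $H$ is unrestricted [8], [27]. The bounds obtained from the theory of $P_*(\kappa)$ complementarity problems also grow at least linearly with $H$ [15].

A logarithmic dependence on $H$ is available through linear programming, by interior point methods or by the smoothing Newton method of [7]. Put $|A|=N+\operatorname{nnz}(P)$. The leading operation counts are $\tilde O((|A|+n^2)\sqrt n)$ [14], $\tilde O(Nn+n^{5/2})$ [3], and roughly the cost of multiplying two $N\times N$ matrices [6]; see [10] for a recent account. None of these is below $n^2$, even when $|A|=O(n)$. These methods solve systems with matrices $A^TDA$, where $D$ is diagonal, and such matrices are not M-matrices in general. Faster methods are known for special classes, such as the linear complementarity problem with one symmetric M-matrix [25].

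Let $N\ge2$, $\beta=\|b\|_\infty$, $0<\delta\le\beta$ and $L=\log(2NH\beta/\delta)$. We prove three results.

- Under Assumption 1, a point within $\delta$ of $x^*$ can be found deterministically with $O(N^{5/6}L\log^5N)$ Newton systems. Only $O(L)$ different matrices occur (Theorem 4.1).
- If also $P\mathbf 1\le\mathbf 1$, a randomized version needs $\tilde O(N^{5/6}|A|)$ arithmetic operations (Corollary 4.1). To our knowledge this is the first subquadratic bound for general sparse Markov decision problems that is polylogarithmic in the horizon.
- A deterministic method that sees $A$ only through vectors $Ax$ and matrices $V(y)$ needs $\Omega(N^{1/6})$ of them. In the dimension-free sense it cannot improve on value iteration (Theorem 5.1).

Our method uses Newton matrices of the same form as [4], but it is a different iteration. All operation counts refer to exact real arithmetic, with square roots, exponentials and logarithms counted as single operations.

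Section 2 proves a determinant bound for suitably weighted Newton matrices. Section 3 gives a smoothing Newton method for skew-symmetric inequalities that exploits this bound. Section 4 applies it to (1.2). Section 5 contains the lower bound, and section 6 some final remarks.

The Euclidean norm is $\|\cdot\|$, the singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_*$ is their sum. Unit vectors are denoted by $e_k$ and componentwise products by $\circ$. Scalar functions and quotients act on vectors componentwise. The symbol $\tilde O$ hides powers of $L$.

## 2. Bounded minor property

**Definition 2.1.** A vector $y\in\Re^N$ is *balanced* if $y>0$ and $A^Ty>0$. For such a vector we put

$$K=K(y)=YA\,V(y)^{-1}\in\Re^{N\times n}.$$

The matrix $K$ describes how the $N$ weighted affine functions respond to the right-hand side of a Newton system. Since $V(y)^T\mathbf 1=A^Ty$, we have

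$$E^TK=I,\qquad K^T\mathbf 1=\mathbf 1. \tag{2.1}$$

The matrix $V(y)$ may be very ill conditioned. Nevertheless $K$ satisfies bounds that do not depend on the problem.

**Theorem 2.1.** *If $y$ is balanced, then every minor of $K(y)$ of order $r$ has modulus at most $8^r$.*

*Proof.* Replace $A$ by $\operatorname{diag}(Eh)^{-1}A\operatorname{diag}(h)$ and $y$ by $y\circ Eh$. This preserves $K$, the form of $A$ and the balance of $y$. So we may assume that $A\mathbf 1>0$.

Fix a set $\mathcal I$ of $r$ rows and a set $\mathcal J$ of $r$ columns. Introduce a new variable $\xi_a$ for each $a\in\mathcal I$, and define a matrix $\hat V$ of order $n+r$ by

$$\begin{aligned}
(\hat V(x,\xi))_i&=\sum_{a\in\mathcal A_i\setminus\mathcal I}y_a(x_i-(Px)_a)+\sum_{a\in\mathcal A_i\cap\mathcal I}y_a(x_i-\xi_a),\\
(\hat V(x,\xi))_a&=y_a(\xi_a-(Px)_a),\qquad a\in\mathcal I .
\end{aligned}$$

Its off-diagonal entries are nonpositive and its row sums are nonnegative. Its column sums are the entries of $A^Ty$ for the old variables, and zero for the new ones. Eliminating $\xi$ gives $V(y)$. Hence $\hat V$ is a nonsingular M-matrix, and

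$$K_{ak}=y_a(e_{i(a)}-e_a)^T\hat V^{-1}e_k,\qquad a\in\mathcal I,\ k\in\mathcal J. \tag{2.2}$$

Let $U=\mathcal I\cup i(\mathcal I)\cup\mathcal J$, so that $|U|\le3r$. Let $U'$ be its complement, and form the Schur complement

$$Q=\hat V_{UU}-\hat V_{UU'}\hat V_{U'U'}^{-1}\hat V_{U'U}.$$

Then $Q^{-1}=(\hat V^{-1})_{UU}$ and $\det Q>0$. Since $\hat V_{U'U'}^{-1}\ge0$, we have $Q\le\hat V_{UU}$ entrywise, and

$$Q\mathbf 1=(\hat V\mathbf 1)_U-\hat V_{UU'}\hat V_{U'U'}^{-1}(\hat V\mathbf 1)_{U'}\ge0 .$$

In the same way $Q^T\mathbf 1\ge0$.

We associate a weighted directed graph with $Q$. For $u\ne v$ in $U$ it has an edge $u\to v$ of weight $-Q_{uv}$. It also has an edge of weight $(Q\mathbf 1)_u$ from each $u$ to an extra ground vertex. For $a\in\mathcal I$, the edge $i(a)\to a$ has weight at least $y_a$. We split it into two parallel edges, one of which has weight exactly $y_a$ and is called special.

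Let $C$ be the incidence matrix, whose row is $(e_u-e_v)^T$ for an edge $u\to v$ and $e_u^T$ for an edge from $u$ to the ground. Let $\Lambda$ be the diagonal matrix of weights. Then $Q=\Theta\Lambda C$, where row $u$ of $\Theta$ is the indicator of the edges leaving $u$.

Let $R$ be obtained from $Q$ by replacing the rows indexed by $\mathcal J$ with the rows $y_a(e_{i(a)}-e_a)^T$, $a\in\mathcal I$. The other rows of $RQ^{-1}$ are unit vectors, so (2.2) gives

$$|\det K_{\mathcal I\mathcal J}|=|\det R|/\det Q. \tag{2.3}$$

We have $R=\Theta'\Lambda C$, where each replaced row of $\Theta'$ is the indicator of one special edge. Every minor of $\Theta'$ is $0$ or $\pm1$. Indeed, after expansion along the replaced rows, each column has at most one nonzero entry. Every minor of the incidence matrix $C$ is also $0$ or $\pm1$. Applying the Cauchy–Binet formula twice, with $\mathcal T$ ranging over sets of $|U|$ edges, we obtain

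$$|\det R|\le\sum_{\mathcal T}\det\Lambda_{\mathcal T\mathcal T}\,|\det C_{\mathcal T}|
=\sum_{\mathcal T}\det\Lambda_{\mathcal T\mathcal T}\,(\det C_{\mathcal T})^2=\det(C^T\Lambda C).$$

A comparison of entries shows that

$$Q+Q^T=C^T\Lambda C+\operatorname{diag}(Q^T\mathbf 1).$$

Both terms on the right are positive semidefinite. By the Ostrowski–Taussky inequality [11], a matrix with positive semidefinite symmetric part has determinant at least that of its symmetric part. Therefore

$$|\det R|\le\det(Q+Q^T)\le2^{|U|}\det Q\le8^r\det Q.$$

The theorem now follows from (2.3). $\square$

For any matrix $B$, define

$$\gamma_2(B)=\max\big\{\|\operatorname{diag}(p)^{1/2}B\operatorname{diag}(p')^{1/2}\|_*:\ p,p'\ge0,\ \|p\|_1\le1,\ \|p'\|_1\le1\big\}.$$

This is a known expression for the factorization norm [16]. We need only the following consequences of the definition. The function $\gamma_2$ is a norm, and $\max_{j,k}|B_{jk}|\le\gamma_2(B)\le\sum_{j,k}|B_{jk}|$. It is unchanged by transposition, by repeating rows and by bordering with zeros. Finally, $\gamma_2(I)=1$ and $\gamma_2(uv^T)=\|u\|_\infty\|v\|_\infty$.

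**Corollary 2.1.** *If $y$ is balanced, then $\gamma_2(K(y))\le8e(1+\log n)$.*

*Proof.* Let $X=\operatorname{diag}(p)^{1/2}K\operatorname{diag}(p')^{1/2}$. The $r$th elementary symmetric functions of $p$ and $p'$ are at most $1/r!$. Hence

$$\sigma_r(X)^{2r}\le\prod_{j\le r}\sigma_j(X)^2\le\sum_{|\mathcal I|=|\mathcal J|=r}(\det X_{\mathcal I\mathcal J})^2\le\frac{64^r}{(r!)^2}.$$

Thus $\sigma_r(X)\le8e/r$, and we sum over $r\le n$. $\square$

*Remark* 2.1. The case $r=1$ of Theorem 2.1 is related to the entrywise perturbation theory of Markov chains [21]. Passing from determinants to $\gamma_2$ is an idea from discrepancy theory [16]. Preconditioning a linear program by a well chosen basis is also a known technique [17]. Here no basis has to be found, because the balanced average $V(y)$ of the rows serves in its place.

## 3. A smoothing Newton method

In this section $S$ is a skew-symmetric matrix of order $M\ge2$ with $\gamma_2(S)\le1$. In particular $\|Sw\|_\infty\le\|w\|_1$. Given $\varepsilon\in(0,1]$, we seek a vector $w$ with

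$$w\ge0,\qquad\|w\|_1=1,\qquad Sw\le\varepsilon\mathbf 1. \tag{3.1}$$

We smooth $\max_j(SW)_j$ by

$$\Phi(W)=\log\sum_j\exp((SW)_j),\qquad W\ge0.$$

Since $W^TSW=0$, we have $\Phi(W)\ge\max_j(SW)_j\ge0$. The method increases $\|W\|_1$ while keeping $\Phi(W)$ bounded, so that $1/\|W\|_1$ acts as the smoothing parameter.

Given $W$, put $p=e^{-\Phi(W)}\exp(SW)$. A step of length $t\ge0$ is based on the equation

$$w=p\circ\exp(tSw). \tag{3.2}$$

**Lemma 3.1.** *Equation (3.2) has a unique solution $w(t)$. It is differentiable in $t$ and satisfies $\|w(t)\|_1\le1$, $\|w'(t)\|_1\le1$ and*

$$\Phi(W+tw(t))\le\Phi(W)-\tfrac12\|w(t)-p\|_1^2. \tag{3.3}$$

*Proof.* Any solution has $w^T\log(w/p)=t\,w^TSw=0$. Hence

$$1-\|w\|_1=\sum_j\big(w_j\log(w_j/p_j)-w_j+p_j\big)\ge0. \tag{3.4}$$

It follows that $e^{-t}p\le w\le\mathbf 1$. The map $w\mapsto\log(w/p)-tSw$ is strictly monotone and has a nonsingular Jacobian. So the solution is unique, and the implicit function theorem continues it from $w(0)=p$ to all $t\ge0$.

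The function $\sum_jw_j\log w_j$ is strongly convex with modulus one, in the norm $\|\cdot\|_1$, on $\{w>0:\|w\|_1\le1\}$. The sum in (3.4) is therefore at least $\frac12\|w-p\|_1^2$. Since $\Phi(W+tw)=\Phi(W)+\log\|w\|_1$, we obtain (3.3).

Differentiating (3.2) gives $w'/w=Sw+tSw'$. Consequently

$$\|w'\|_1^2\le\sum_j(w_j')^2/w_j=(w')^TSw\le\|w'\|_1 .\qquad\square$$

Set

$$\eta=(3/\varepsilon)^{1/3},\qquad\iota=\frac1{400\eta^3},\qquad r(t)=t\|w(t)-p\|_1 .$$

By Lemma 3.1, $r$ has Lipschitz constant $\eta+2$ on $[0,\eta]$.

We shall solve (3.2) only when $r(t)$ is small. Let $\psi$ be the continuously differentiable function that equals $\exp$ on $[-\frac13,\frac13]$ and is affine on each of the two remaining half-lines. Put $\hat p=p\circ\exp(tSp)$ and consider the equation

$$\xi=tS(\hat p\circ\psi(\xi)-p). \tag{3.5}$$

**Lemma 3.2.** *Let $0\le t\le\eta$ and $\|\hat p\|_1\le2$. Then (3.5) has a unique solution $\xi^\circ$. With $w^\circ=\hat p\circ\psi(\xi^\circ)$, a vector $\tilde w$ satisfying $\|\tilde w-w^\circ\|_1\le\iota$ can be computed using $O(\sqrt\eta\,\log^2\eta)$ products with $S$, and $O(M)$ further operations per product.*

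*Proof.* Let $D=\operatorname{diag}(\hat p)^{1/2}$, $T=tDSD$, $\omega=D\xi$ and $\chi(s)=\psi(s)-s$. Equation (3.5) is equivalent to $\omega=\Psi(\omega)$, where

$$\Psi(\omega)=(I-T)^{-1}\big(TD\chi(D^{-1}\omega)-tDSp\big).$$

Iterating $\Psi$ is Newton's method for (3.5) with the Jacobian frozen at $\xi=0$.

Since $T$ is skew-symmetric, both $(I-T)^{-1}$ and $(I-T)^{-1}T$ have norm at most one. Also $|\chi'|\le e^{1/3}-1<\frac12$. So $\Psi$ is a contraction with factor $\frac12$, and $\|\Psi(0)\|\le\sqrt2(1+\eta)$. Let $\omega^\circ$ be its fixed point. As $|\psi'|\le\frac32$,

$$\|\hat p\circ\psi(D^{-1}\omega)-w^\circ\|_1\le3\|\omega-\omega^\circ\|.$$

It therefore suffices to start at zero and evaluate $\Psi$ a total of $O(\log\eta)$ times, each time with a relative error that is a small constant multiple of $\eta^{-4}$.

To solve $(I-T)\omega=f$, we apply the conjugate gradient method to $(I+T^TT)v=f$, starting at zero, and put $\omega=(I+T)v$. The relative Euclidean error of $\omega$ equals the relative error of $v$ in the energy norm.

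We have $\|T\|_*\le2\eta$, and so $\sigma_j(T)\le2\eta/j$. Hence at most $\sqrt\eta$ eigenvalues $\lambda_j$ of $I+T^TT$ exceed $1+4\eta$. Multiply the product of the factors $1-\lambda/\lambda_j$ over these eigenvalues by the Chebyshev polynomial of degree $k$ for $[1,1+4\eta]$, normalized to equal one at zero. The resulting polynomial vanishes at the large eigenvalues. On $[1,1+4\eta]$ its modulus is at most $2\exp(-2k/\sqrt{1+4\eta})$. By the optimality property of conjugate gradients, $O(\sqrt\eta\log\eta)$ iterations give the required accuracy. $\square$

We *test* a step length $t\in(0,\eta]$ as follows. If $\|\hat p\|_1>2$, we reject $t$. Otherwise we compute $\tilde w$, and accept $t$ exactly when $t\|\tilde w-p\|_1\le\frac14$.

**Lemma 3.3.** *If $t$ is accepted, then $\|\tilde w-w(t)\|_1\le\iota$. If $t$ is rejected, then $r(t)>\frac15$.*

*Proof.* Note that $\eta\iota\le\frac1{20}$. If $t$ is accepted, then (3.5) gives

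$$\|\xi^\circ\|_\infty\le t\|w^\circ-p\|_1\le\tfrac14+\tfrac1{20}<\tfrac13.$$

So $w^\circ=\hat p\circ\exp(\xi^\circ)$ solves (3.2), and $w^\circ=w(t)$.

Now suppose that $r(t)\le\frac15$. Then $\xi=tS(w(t)-p)$ satisfies $\|\xi\|_\infty\le\frac15$ and $w(t)=\hat p\circ\exp(\xi)$. Hence $\|\hat p\|_1\le e^{1/5}<2$, and $\xi$ solves (3.5). It follows that $t\|\tilde w-p\|_1\le\frac15+\frac1{20}$, and $t$ is accepted. $\square$

**Algorithm 3.1.** *Start with $W=0$ and repeat the following steps.*

1. *Compute $p$ and test $t=\eta$. If it is accepted, call the step full and go to 3.*
2. *Bisect $[0,\eta]$, keeping the left end accepted or zero and the right end rejected, until the length is at most $1/(10(\eta+2))$. Let $t$ be the left end, and call the step short.*
3. *With the vector $\tilde w$ belonging to $t$, replace $W$ by $W+t\max(\tilde w,0)$.*
4. *If $k_0=\lceil\eta^2\log M\rceil$ full steps have been taken, return $W/\|W\|_1$.*

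**Theorem 3.1.** *Algorithm 3.1 returns a solution of (3.1). It uses*

$$O\big(\varepsilon^{-5/6}\log M\,\log^3(2/\varepsilon)\big)$$

*products with $S$, and $O(M)$ further operations per product.*

*Proof.* In a short step, Lemma 3.3 and the Lipschitz bound for $r$ give $r(t)>\frac1{10}$. Thus $t$ is positive and has been accepted, and $\|w(t)-p\|_1\ge1/(10\eta)$.

In every step, using $\max(\tilde w,0)$ in place of $w(t)$ changes the new value of $\Phi$ by at most $\eta\iota=1/(400\eta^2)$. By (3.3), a short step therefore decreases $\Phi$ by at least $1/(400\eta^2)$, and a full step increases it by at most this amount. Since $\Phi(0)=\log M$ and $\Phi\ge0$, there are at most $400\eta^2\log M+k_0$ short steps. Moreover, at termination,

$$\Phi(W)\le\log M+\frac{k_0}{400\eta^2}\le2\log M.$$

In a full step $\|\tilde w-p\|_1\le\frac14$, so $\|W\|_1$ grows by at least $\frac34\eta$. Hence

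$$\frac{\max_j(SW)_j}{\|W\|_1}\le\frac{2\log M}{\frac34\eta^3\log M}<\varepsilon .$$

There are $O(\eta^2\log M)$ steps, each with $O(\log\eta)$ tests. Lemma 3.2 gives a total of $O(\eta^{5/2}\log M\log^3\eta)$ products. $\square$

*Remark* 3.1. Long entropic proximal steps, controlled by their multiplicative stability and by bisection, were used for matrix games by Karmarkar, O'Carroll and Sidford [12]. The underlying step length principle goes back to [18]. The conjugate gradient estimate with outlying eigenvalues is that of [2], used here as in [24]. The bound on $\gamma_2(S)$ is what gives the exponent $5/6$ with only linear extra work per product.

## 4. Application

We now reduce (1.2) to $O(L)$ problems of the form (3.1), each with $1/\varepsilon=O(N\log N)$.

**Definition 4.1.** Let $b'\in\Re^N$. A triple $(x,y,\mu)$ with $\mu>0$ is *centered for $b'$* if $y$ is balanced and the vector $s=y\circ(Ax-b')/\mu$ satisfies

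$$s\ge\mathbf 1,\qquad\mathbf 1^Ts\le4N.$$

Fix such a triple, and let $V=V(y)$ and $K=K(y)$. For $u=(\rho,z)\in\Re^N\times\Re^n$ define

$$\hat y=\mathbf 1+(I-EK^T)\rho,\qquad\hat s=s+Kz,$$

$$y^+=y\circ\hat y,\qquad x^+=x+\mu V^{-1}z. \tag{4.1}$$

By (2.1), $K^T\hat y=\mathbf 1$. Therefore

$$A^Ty^+=A^Ty,\qquad y^+\circ(Ax^+-b')=\mu\,\hat y\circ\hat s,$$

and

$$\hat y^T\hat s=\mathbf 1^Ts+\rho^T(s-KE^Ts)+\mathbf 1^Tz. \tag{4.2}$$

In particular $\hat y^T\hat s$ is affine in $u$. For $\nu\in\{1,4\}$ we consider the following $3N+1$ linear inequalities in $u$:

$$\hat y\ge\tfrac12\mathbf 1,\qquad\hat s\ge\tfrac12\mathbf 1,\qquad\hat y+\hat s\ge(1+\sqrt\nu)\mathbf 1,\qquad\frac{\hat y^T\hat s}{N}\le2+\frac\nu2 . \tag{4.3}$$

Put $\mu^+=\frac23\mu$ if $\nu=1$, and $\mu^+=\frac{10}9\mu$ if $\nu=4$.

**Proposition 4.1.** *(i) System (4.3) has a solution with $\|u\|_1\le7N$.*

*(ii) If $u$ violates no inequality of (4.3) by more than $\frac1{20}$, then $y^+$ is balanced and*

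$$y^+\circ(Ax^+-b')\ge1.01\,\mu^+\mathbf 1,\qquad(y^+)^T(Ax^+-b')\le3.9\,N\mu^+. \tag{4.4}$$

*Proof.* (i) Let $c=A^Ty$. The linear program $\min\{c^Tx':Ax'\ge b'\}$ and its dual are strictly feasible. Hence there is a point $(x^c,y^c)$ on their central path with

$$y^c>0,\qquad A^Ty^c=c,\qquad y^c\circ(Ax^c-b')=\nu\mu\mathbf 1.$$

Put $\hat y^c=y^c/y$ and $\hat s^c=y\circ(Ax^c-b')/\mu$. Then $K^T(\hat y^c-\mathbf 1)=0$, and $\hat s^c-s$ lies in the range of $K$. By (2.1), the vectors $\hat y^c$ and $\hat s^c$ are therefore the values of $\hat y$ and $\hat s$ at

$$u^c=\big(\hat y^c-\mathbf 1,\ E^T(\hat s^c-s)\big).$$

Also $(\hat y^c-\mathbf 1)^T(\hat s^c-s)=0$. Since $s\ge\mathbf 1$, this gives

$$\|\hat y^c\|_1+\|\hat s^c\|_1\le s^T\hat y^c+\mathbf 1^T\hat s^c=\nu N+\mathbf 1^Ts\le8N.$$

Thus $\|u^c\|_1\le13N$.

Take $u=u^c/2$. Then $\hat y=(\mathbf 1+\hat y^c)/2$ and $\hat s=(s+\hat s^c)/2$. The first two inequalities of (4.3) are clear. The third follows from $\hat y^c+\hat s^c\ge2\sqrt\nu\,\mathbf 1$. The fourth holds because $\hat y^T\hat s$ is affine, is at most $4N$ at zero, and equals $\nu N$ at $u^c$.

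(ii) Both $\hat y_a$ and $\hat s_a$ are at least $\frac9{20}$. Hence

$$\hat y_a\hat s_a\ge\tfrac9{20}\big(\hat y_a+\hat s_a-\tfrac9{20}\big)\ge\tfrac9{20}\big(\tfrac12+\sqrt\nu\big)=1.0125\,\mu^+/\mu .$$

Moreover $\hat y^T\hat s$ is at most $2.55N$ for $\nu=1$, and at most $4.05N$ for $\nu=4$. Both bounds are below $3.9N\mu^+/\mu$. $\square$

**Proposition 4.2.** *A vector $u$ as in Proposition 4.1(ii) can be computed with $O(N^{5/6}\log^5N)$ linear systems with matrix $V$ or $V^T$. Each system is accompanied by $O(1)$ products with $A$ or $A^T$ and $O(N)$ other operations.*

*Proof.* Write (4.3) as $Gu+g\ge0$. Then $\|g\|_\infty\le4N$. Apart from its last row, $G$ consists of the blocks $I-EK^T$, $K$ and $0$. By (4.2) and Theorem 2.1, the entries of the last row have modulus at most $36$. Define

$$B=[\,G,\ -G\,]+\frac1{7N}\Big(g+\frac1{40}\mathbf 1\Big)\mathbf 1^T,\qquad
S=\frac1\Gamma\begin{pmatrix}0&-B\\B^T&0\end{pmatrix}.$$

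The matrix $EK^T$ arises from $K^T$ by repeating rows. By Corollary 2.1 and the properties of $\gamma_2$, we have $\gamma_2(S)\le\frac12$ when $\Gamma$ is a suitable absolute constant times $\log N$. The order of $S$ is at most $8N$, and a product with $S$ needs $O(1)$ products with $K$ and $K^T$.

A probability vector $\pi=(\pi',\pi'')$ represents the point $u=7N(\pi'-\pi'')$, and then

$$7N\,B\pi=Gu+g+\tfrac1{40}\mathbf 1. \tag{4.5}$$

Every $u$ with $\|u\|_1\le7N$ has such a representation. By Proposition 4.1(i), some probability vector $\pi^*$ satisfies $B\pi^*\ge\mathbf 1/(280N)$.

Apply Algorithm 3.1 with $\varepsilon=1/(560N\Gamma)$, and partition its output as $w=(w^1,w^2)$. Then

$$Bw^2\ge-\frac{\mathbf 1}{560N},\qquad B^Tw^1\le\frac{\mathbf 1}{560N}.$$

Taking the inner product of the second inequality with $\pi^*$ gives $\|w^1\|_1\le\frac12$, so $\|w^2\|_1\ge\frac12$. Hence $\pi=w^2/\|w^2\|_1$ satisfies $B\pi\ge-\mathbf 1/(280N)$. By (4.5), the point that it represents has $Gu+g\ge-\frac1{20}\mathbf 1$. The count follows from Theorem 3.1. $\square$

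We call the passage from $(x,y,\mu)$ to $(x^+,y^+,\mu^+)$ a *phase*. As is usual in path following [20], we first move up the path of an auxiliary problem and then down the path of the given one.

**Algorithm 4.1.**

Initial step. *Let $\bar y_a=1/|\mathcal A_{i(a)}|$ and solve $V(\bar y)^Td=\mathbf 1$. Put $y=\bar y\circ Ed$, $x=0$, $\mu=\beta$ and $b^0=-\beta/y$.*

1. *Perform phases with $b'=b^0$ and $\nu=4$, at least once, until $\|y\circ(b-b^0)\|_\infty\le\mu/200$.*
2. *Perform phases with $b'=b$ and $\nu=1$ until $8N\mu\le\delta$. Return $x$.*

**Theorem 4.1.** *Suppose that Assumption 1 holds. Then Algorithm 4.1 stops after $O(L)$ phases and returns a point with $x\ge x^*$ and $\|x-x^*\|_1\le\delta$. It solves*

$$O(N^{5/6}L\log^5N)$$

*Newton systems, which involve $O(L)$ different matrices. For each system it performs $O(1)$ products with $A$ or $A^T$ and $O(N)$ other operations.*

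*Proof.* Initially $A^Ty=\mathbf 1$ and $d\ge0$, so $d=\mathbf 1+P^Ty\ge\mathbf 1$. Thus $y\ge\mathbf 1/N$ and $\|b-b^0\|_\infty\le(N+1)\beta$. The initial triple is centered for $b^0$, with $s=\mathbf 1$.

By Proposition 4.1, phases preserve centering and the equation $A^Ty=\mathbf 1$. Hence at all times

$$\|y\|_1\le y^TAh=\mathbf 1^Th\le nH. \tag{4.6}$$

Step 1 therefore ends at the latest when $\mu\ge200nH(N+1)\beta$, which takes $O(L)$ phases. At that moment, replacing $b^0$ by $b$ changes each product in (4.4) by at most $\mu/200$. So the triple is centered for $b$.

Step 2 takes $O(L)$ further phases. At its end $Ax\ge b$, and so $x\ge x^*$. Since $Ax^*\ge b$,

$$\|x-x^*\|_1=y^TA(x-x^*)\le y^T(Ax-b)\le4N\mu\le\delta/2. \tag{4.7}$$

Proposition 4.2 gives the counts. $\square$

To bound the total work we use the following result of Cohen et al. [5]. Let $V$ be a nonsingular matrix of order $n$ with nonpositive off-diagonal entries and nonnegative row and column sums. Suppose that $\|V\|_\infty,\|V^{-1}\|_\infty\le\kappa$, and let $\zeta\in(0,1)$. Then one can construct, with high probability, a linear operator $Z$ with $\|Z-V^{-1}\|_\infty\le\zeta$. The construction, and each product with $Z$ or $Z^T$, costs $\operatorname{nnz}(V)\log^{O(1)}(2n\kappa/\zeta)$ operations. In the terms of [5], $V$ is a principal submatrix of an Eulerian Laplacian of order $n+1$, and $Z$ consists of a fixed number of Richardson steps preconditioned by sparse LU factors.

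**Corollary 4.1.** *Suppose that Assumption 1 holds with a known $H$, and that $P\mathbf 1\le\mathbf 1$. Then a randomized algorithm finds, with high probability, a point with $\|x-x^*\|_1\le\delta$ in*

$$\tilde O(N^{5/6}|A|)$$

*operations of exact real arithmetic. If $|A|=O(n)$, this is $\tilde O(n^{11/6})$.*

*Proof.* We run Algorithm 4.1 with approximate solves, and maintain $\frac12\mathbf 1\le A^Ty\le2\mathbf 1$ in place of $A^Ty=\mathbf 1$. Propositions 4.1 and 4.2 allow this. The bounds (4.6) and (4.7) change by a factor of at most two.

In the initial step it suffices to have $\|V(\bar y)^Td-\mathbf 1\|_\infty\le\frac14$, which implies $d\ge\frac34\mathbf 1$. This is a column diagonally dominant M-matrix system with $\|V(\bar y)^{-1}\|_\infty\le H$. Such a system can be solved to the stated residual in $\tilde O(|A|)$ operations [1, Theorem 2], [5].

In each phase, $V$ has nonnegative row sums because $P\mathbf 1\le\mathbf 1$, and positive column sums because $y$ is balanced. We have $\|V\|_\infty\le4nH$. Also $Vh\ge E^Ty\ge\frac12\mathbf 1$, which gives $\|V^{-1}\|_\infty\le2H$. We construct one operator $Z$ for the phase, with $\zeta=(2NHL)^{-c_0}$ for a large absolute constant $c_0$. Throughout the phase we use $Z$ in place of $V^{-1}$ and $\tilde K=YAZ$ in place of $K$. The entries of $\tilde K-K$ have modulus at most $4nH\zeta$.

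The matrix $\tilde S$ formed from $\tilde K$ is fixed during the phase and is exactly skew-symmetric. For large $c_0$, the moduli of the entries of $\tilde S-S$ sum to at most $\varepsilon/2$. So $\gamma_2(\tilde S)\le1$, and Algorithm 3.1, applied to $\tilde S$ with tolerance $\varepsilon/2$, solves (3.1) for $S$. The resulting $u$ is as in Proposition 4.1(ii) and satisfies $\|u\|_1\le7N$.

Using $Z$ in (4.1) changes $\hat y$, $\hat s$ and $A^Ty^+$ by at most $\zeta$ times a fixed polynomial in $N$ and $H$. The entries of $\hat y$ and $\hat s$ are $O(N)$ and at least $\frac9{20}$. Thus, for large $c_0$, they remain positive and each product in (4.4) changes by at most $\mu^+/200$. The total change of $A^Ty$ over all $O(L)$ phases is at most $\frac14$ in each entry. The margins in (4.4) absorb these errors together with the switch from $b^0$ to $b$. So the proof of Theorem 4.1 applies, and each linear system now costs $\tilde O(|A|)$ operations. $\square$

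*Remark* 4.1. Any method for (3.1) can be used in Proposition 4.2. The mirror-prox method [19] needs $O(\varepsilon^{-1}\log M)$ products. It gives $\tilde O(N)$ Newton systems and, in the setting of Corollary 4.1, $\tilde O(N|A|)$ operations, without any use of conjugate gradients. The method of [13] solves matrix games with entries in $[-1,1]$ using $\varepsilon^{-2/3}\log^{O(1)}(M/\varepsilon)$ products. It lowers the number of Newton systems to $\tilde O(N^{2/3})$, but this count does not include the arithmetic between the products.

## 5. A lower bound

We show that a power of $N$ cannot be avoided in Theorem 4.1. Consider a deterministic method that knows $E$, $b$ and a number $\alpha\in(0,1)$ with $P\mathbf 1\le\alpha\mathbf 1$. It learns about $A$ only through *queries*. A query is either a vector $x\in\Re^n$, answered by $Ax$, or a vector $y\in\Re^N$, answered by the whole matrix $E^TYA$.

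One query of the second kind determines $A^Ty$ and the solutions of all Newton systems with weights $y$. The model therefore contains policy iteration, the usual smoothing Newton methods and Algorithm 4.1.

**Theorem 5.1.** *For every $k\ge1$ there are $E$ and $b$, with $N=O(k^6)$ and $\|b\|_\infty=1$, that have the following property. For every $\alpha\in(0,1)$ and every deterministic method making at most $k$ queries, there is a $P\ge0$ with $P\mathbf 1\le\alpha\mathbf 1$ such that $\|x^*\|_\infty=1$ and the output $x$ of the method satisfies*

$$\|x-x^*\|_\infty\ge\alpha^{k+1}/4 .$$

*Proof.* Put $\ell=2(k+1)^2$ and $m=(k+1)(\ell+1)$. Arrange the variables in layers $0,\dots,k+1$ of $\ell$ variables each, and give each variable $m$ rows. The rows of layer $0$ have $P_a=0$. Let $b_a=1$ for the rows of one variable $i_0$ in layer $0$, and $b_a=0$ for all other rows.

Let $\bar v$ be the uniform probability vector on a layer. For $j\ge1$, a row of $P$ in layer $j$ is supported on layer $j-1$ and has the form

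$$P_a=\alpha\big(\bar v+\theta_a(v^{j-1}-\bar v)\big)^T,\qquad-1/\ell\le\theta_a\le1. \tag{5.1}$$

Here $v^j$ is a probability vector on layer $j$, and $v^0=e_{i_0}$. The bounds on $\theta_a$ ensure that $P_a/\alpha$ is a probability vector. It follows that $\|x^*\|_\infty=1$.

We may assume that exactly $k$ queries are made. When query $j$ arrives, we fix $v^j$ and the numbers $\theta_a$ of layer $j$. By Carathéodory's theorem we can choose $v^j$, with at most $k+1$ nonzero entries, so that $v^j-\bar v$ is orthogonal on layer $j$ to all query vectors $x$ received so far.

For a variable $i$ of layer $j$ outside the support of $v^j$, put $\theta_a=0$ on $\mathcal A_i$. For $i$ in the support, Carathéodory's theorem gives a probability vector $\pi$ on $\mathcal A_i$, with at most $k+1$ nonzero entries, such that $\pi-\mathbf 1/m$ is orthogonal on $\mathcal A_i$ to all query vectors $y$ received so far. Put

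$$\theta_a=\frac{\pi_a-1/m}{\max_{a'}\pi_{a'}-1/m},\qquad a\in\mathcal A_i. \tag{5.2}$$

Then $\max_{a\in\mathcal A_i}\theta_a=1$ and $\theta_a\ge-(k+1)/(m-k-1)=-1/\ell$.

We answer query $j$ as if $\theta_a=0$ in all later layers. The choices made afterwards do not alter this answer. For a query $x$, this is because $v^{j'}-\bar v$ is orthogonal to $x$ on layer $j'$ for every $j'\ge j$. For a query $y$, it is because $\sum_{a\in\mathcal A_i}y_a\theta_a=0$ for every variable $i$ of a later layer.

Let $t_j$ be the inner product of $v^j-\bar v$ with $x^*$ on layer $j$. Then $t_0=1-1/\ell$. Suppose that $t_{j-1}>0$, where $1\le j\le k$. By (5.1), $x^*$ on layer $j$ equals a constant plus $\alpha t_{j-1}$ times the indicator of the support of $v^j$. Hence $t_j\ge\alpha(1-(k+1)/\ell)\,t_{j-1}$, and

$$t_k\ge\alpha^k\Big(1-\frac1{2(k+1)}\Big)^{k+1}\ge\frac{\alpha^k}2 .$$

Layer $k+1$ can now be completed in two ways that agree with all the answers. We may take all $\theta_a=0$, or we may use (5.2) for one variable. At that variable the two solutions differ by $\alpha t_k\ge\alpha^{k+1}/2$. The output is at distance at least $\alpha^{k+1}/4$ from one of them. $\square$

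Taking $\alpha=1-1/(k+1)$ shows that $\Omega(N^{1/6})$ queries are needed for an error below $\frac1{16}$, even when $H\le N$.

Value iteration, $x\leftarrow x-F(x)$, started at zero has error at most $\alpha^k\|x^*\|_\infty$ after $k$ queries. So no method in the model has an error bound independent of $N$ that is better by more than the factor $4/\alpha$. A lower bound of this type for first-order methods, which solve no linear systems, was given in [9].

## 6. Final remarks

We have shown that the linear order complementarity problem with M-matrices can be solved with a sublinear number of systems of smoothing Newton type, and with only a logarithmic dependence on the horizon. The reason is that a Newton matrix with balanced weights controls all rows of the problem at once, in the sense of Theorem 2.1.

The method can be finished by an ordinary generalized Newton step. Let $\Delta$ be the least positive entry of $Ax^*-b$, with $\Delta=\infty$ if there is none. If $2\|A\|_\infty\delta<\Delta$, then every row that attains a minimum in $F(x)$ at the output $x$ vanishes at $x^*$. One more Newton system then gives $x^*$ exactly.

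The results have some limitations. The mappings are affine. The constants are large, and we make no claim about practical speed. The treatment of the large eigenvalues in Lemma 3.2 relies on exact arithmetic, so Corollary 4.1 is not a bound on bit complexity.

It remains open whether $N$ can be replaced by $n$ in the upper bounds. The best exponent for the number of queries is also unknown. By Theorem 5.1 and Remark 4.1 it lies between $1/6$ and $2/3$.
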